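\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{Existence and Degeneracy of the Maximum Likelihood Estimator\\ in the Bi-degree Model for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation from one network in the $2$K model, the exponential family whose sufficient statistic is the bi-degree distribution. The parameters of unobserved bi-degrees are known not to be estimable. We show that, with probability tending to one, all the others are. This holds whenever the edges are independent, with probabilities of a common order that are bounded away from one, from constant expected degree up to the dense case. We then describe the fitted model by a variational problem. Here the edge probabilities are a positive continuous function of the expected degrees, the degrees grow faster than $\log n$, and the density is below an explicit bound. Apart from a boundary case, an explicit criterion decides whether the fitted model almost always or almost never reproduces the observed bi-degree distribution. For sparse networks of this kind with unequal expected degrees, it almost never does unless the network is disassortative.
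\end{abstract}

\section{Introduction and background}

\paragraph{Introduction.} The \emph{$d$K-series} of \cite{mah06} summarizes a network by the degrees found on its connected subgraphs with $d$ nodes. Sadeghi and Rinaldo \cite{sad14} turned these summaries into \emph{exponential random graph models}. The \emph{$2$K model} is the first in their hierarchy with parameters for the dependence between the degrees of adjacent nodes. Since usually only one network is observed, its usefulness rests on two questions: which parameters can be estimated, and does the fitted model generate networks like the observed one?

For the beta model the first question is well understood; see \cite{cha11} and \cite{rin13}. For the $2$K model, it was noted in \cite{sad14} that an unobserved bi-degree has no estimable parameter, and the study of the model polytope was left open. It was later shown in \cite{cza17} that at most a fraction $13/24+o(1)$ of the bi-degrees can be observed. Such counts are only upper bounds on the number of estimable parameters, and we know of no earlier lower bound.

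The second question is that of \emph{degeneracy}; see \cite{han03}. It was argued heuristically in \cite{sad14}, for the degree distribution model, that a growing number of parameters protects against it; see \cite{muk20} for rigorous results on sparse models based on degrees. The link between degeneracy and non-concavity of the entropy is well known; see \cite{ell00} and \cite{hor15}. For fixed continuous functionals of dense graphs there is a variational theory \cite{cha13}. It does not cover the fitted $2$K model, which has up to order $n^2$ data-dependent parameters and a support governed by divisibility conditions.

\paragraph{Contributions.} We first show that observed bi-degrees need not be estimable: a graph can have $n^2/64$ of them and no estimable parameter. We then prove that this is atypical. Theorem \ref{thm:det} is a deterministic condition, checkable in polynomial time, under which all observed parameters are estimable. Theorem \ref{thm:exist} gives the same conclusion for sparse and dense random graphs with comparable edge probabilities.

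Under the stronger assumptions of Section 3, Theorem \ref{thm:var} finds the limit of the maximized likelihood and shows that the limits of the fitted model solve a variational problem. Theorem \ref{thm:deg} derives a criterion for degeneracy. The degenerate cases include sparse networks with unequal expected degrees and no degree correlation at all. For sparse networks with two expected degrees we obtain the threshold in closed form.

\paragraph{Basic definitions and concepts.} Let $\mathcal{G}_n$ be the set of simple labeled graphs on $n$ nodes without isolated nodes. We write $d_u$ for the degree of $u$, $\Delta$ for the largest degree, and $e(g)$ for the number of edges. The vector $n^{(2)}(g)$ has entries $n_{kl}(g)$, the number of edges whose endpoints have degrees $\{k,l\}$, and $A(g)$ denotes its support. The number of nodes of each degree is a linear function of $n^{(2)}(g)$, and, as noted in \cite{sad14},
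\begin{equation}\label{eq:id}
\sum_{uv\in E(g)}\Big(\frac1{d_u}+\frac1{d_v}\Big)=n .
\end{equation}
The $2$K model is $P(h)\propto e^{\theta(h)}$ for $h\in\mathcal{G}_n$, where $\theta(h)=\sum_{k\le l}\theta_{kl}n_{kl}(h)$. The scaled statistics of \cite{sad14} give the same family. We write \emph{whp} for ``with probability tending to one''.

\paragraph{Estimability.} The \emph{model polytope} is the convex hull of the vectors $n^{(2)}(h)$, $h\in\mathcal{G}_n$. Let $F(g)$ be the face that has $n^{(2)}(g)$ in its relative interior. The extended maximum likelihood estimator (MLE) $\hat P$ is the member of the family restricted to $F(g)$ that has mean $n^{(2)}(g)$, and the number of estimable parameters is $\dim F(g)$; see \cite{bar78} and \cite{rin09}.

By (\ref{eq:id}), $\dim F(g)\le|A(g)|-1$. We call $g$ \emph{fully estimable} if equality holds. In that case the MLE exists in the submodel with parameter $\theta\in\mathbb{R}^{A(g)}$ on
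\[
\cH(g)=\{h\in\mathcal{G}_n: A(h)\subseteq A(g)\},
\]
and it is unique up to the redundancy (\ref{eq:id}).

\paragraph{Structure of the paper.} Section 2 deals with the existence of the MLE. Section 3 uses the same constructions to study the asymptotics and the degeneracy of the fitted model.

\section{Estimable parameters}

\paragraph{Observed parameters need not be estimable.} A single parity constraint can freeze a whole graph.

\begin{prop}\label{prop:rigid}
For $n=8t-1$ and $t\ge4$, there is a $g\in\mathcal{G}_n$ with $|A(g)|\ge n^2/64$ and $\dim F(g)=0$.
\end{prop}
\begin{proof}
Take classes $C_0,\dots,C_{2t}$ of size $4$, except that $|C_0|=1$ and $|C_{2t}|=2$. Make $C_i$ a clique for $i\ge2$. Join $C_i$ completely to $C_{i+1}$ if $i$ is even, and to every $C_j$ with $j\ge i+2$ if $i$ is odd. The classes $C_0,C_1,C_{2t-1},C_{2t}$ have degrees $4$, $8t-9$, $4t+3$, $4t-3$. The other classes $C_{2a}$ and $C_{2a+1}$ have degrees $4a+3$ and $8t-4a-3$. These degrees are distinct, so $|A(g)|=t^2+2t-1$.

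A linear inequality that is valid on $F(g)$ and tight at $g$ is tight on all of $F(g)$. For $h$ with statistic in $F(g)$, let $s_i$ count its nodes that have the degree of $C_i$. Since $n$ is odd and only $C_0$ has even degree, $s_0\ge1$. Hence $s_0=1$.

Suppose that $s_j=|C_j|$ on $F(g)$ for all $j\le i$, and let $J$ index the classes that contain neighbors of $C_i$ in $g$. As $s_i>0$, the degree of $C_i$ is at most $\sum_{j\in J}s_j-\mathbf{1}_{i\in J}$. This is tight at $g$, and hence on $F(g)$. The indices in $J$ above $i$ are either $i+1$ alone or all but $i+1$. With $\sum_js_j=n$, this gives $s_{i+1}=|C_{i+1}|$. By induction all class sizes agree and all permitted edges are present, so $h$ is isomorphic to $g$.
\end{proof}

\paragraph{A sufficient condition.} We need three lemmas. The first reduces estimability to the construction of enough graphs in $\cH(g)$.

\begin{lemma}\label{lem:dual}
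Suppose that $\theta=0$ is the only $\theta\in\mathbb{R}^{A(g)}$ with $\theta(g)=0$ and $\theta(h)\le0$ for all $h\in\cH(g)$. Then $g$ is fully estimable.
\end{lemma}
\begin{proof}
The statistics of $\cH(g)$ generate a face that lies in the hyperplane (\ref{eq:id}) of $\mathbb{R}^{A(g)}$. If $n^{(2)}(g)$ is not interior to this face relative to the hyperplane, some non-constant affine function on the hyperplane vanishes at $n^{(2)}(g)$ and is non-positive on the face. The hyperplane misses the origin, so this function extends to a linear one.
\end{proof}

The next lemma is a counting form of the balanced constructions for joint degree matrices in \cite{sta12} and \cite{cza15}.

\begin{lemma}\label{lem:count}
Let $s_i,k_i$, $1\le i\le r$, be positive integers with $\sum_is_i\le n$. Let $e_{ij}=e_{ji}$ be integers with $0\le e_{ij}\le s_is_j$ and $\sum_{j\ne i}e_{ij}=k_is_i$. Consider the $r$-partite graphs with $s_i$ nodes of degree $k_i$ in part $i$, and $e_{ij}$ edges between parts $i$ and $j$. There are at least $(n+1)^{-rn}\prod_{i<j}\binom{s_is_j}{e_{ij}}$ of them, and in particular at least one.
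\end{lemma}
\begin{proof}
List the $k_is_i$ edge ends of part $i$ by destination, and deal them cyclically to its nodes. Each node receives $k_i$ ends. Each pair of parts receives a bipartite degree sequence whose entries on each side differ by at most one.

Such a sequence has the most realizations among those with $e_{ij}$ edges. Indeed, take two nodes on one side whose degrees differ by at least two. Fix all other edges, their common neighbors, and the set of nodes adjacent to exactly one of them. The number of completions is a binomial coefficient, which does not decrease when the two degrees are moved one step towards each other. There are at most $(n+1)^{s_i+s_j}$ sequences for the pair $i,j$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $l,k_1,\dots,k_j\le\Delta$ be positive integers with $1/R\le k_i/l\le R$ and $\gcd_i(k_i+l)=1$. For every $N\ge2(R+1)\Delta$, some graph in $\mathcal{G}_N$ has all its bi-degrees among the $\{k_i,l\}$.
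\end{lemma}
\begin{proof}
By Schur's bound \cite{bra42}, if positive integers $a_i$ have gcd $1$, then every integer that is at least $(\min a_i-1)(\max a_i-1)$ is a non-negative integer combination of them. Since $lN\ge(R+1)l\cdot2\Delta$, we can write $lN=\sum_is_i(k_i+l)$. Put $s_0=N-\sum_is_i=\sum_is_ik_i/l$. Then $s_0\ge(N-s_0)/R$, so $s_0\ge\Delta$. Apply Lemma \ref{lem:count} to the non-empty parts, with $k_0=l$, $e_{0i}=k_is_i$, and no other edges.
\end{proof}

For a positive integer $R$, define
\[
\gamma_R(v)=\min_{q\ge2}\big|\{u: uv\in E(g),\ 1/R\le d_u/d_v\le R,\ q\nmid d_u+d_v\}\big|,
\qquad \Gamma_R(g)=\sum_v\frac{\gamma_R(v)}{d_v}.
\]

\begin{theorem}\label{thm:det}
If $g\in\mathcal{G}_n$ satisfies $\Gamma_R(g)\ge(2R+4)\Delta$ for some $R$, then $g$ is fully estimable.
\end{theorem}
\begin{proof}
Let $\theta\in\mathbb{R}^{A(g)}$, and let $M$ be the maximum of $\theta_{kl}/(1/k+1/l)$. Call $M-\theta_{kl}/(1/k+1/l)\ge0$ the cost of an edge of bi-degree $\{k,l\}$. By (\ref{eq:id}), for a graph $h$ on $N$ nodes, $MN-\theta(h)$ is the sum over the nodes of the average cost of their edges.

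For $v$ with $\gamma_R(v)\ge1$, let $t_v$ be the $\gamma_R(v)$th largest cost at $v$ in $g$. Then $Mn-\theta(g)\ge\sum_vt_v\gamma_R(v)/d_v$, so some $v$ has $t_v\le(Mn-\theta(g))/\Gamma_R$. Fewer than $\gamma_R(v)$ edges at $v$ cost more than $t_v$. Hence the remaining edges at $v$ with degree ratio in $[1/R,R]$ satisfy the hypothesis of Lemma \ref{lem:fill}.

Let $\{k,l\}$ have cost zero. Choose $N$ with $2(R+1)\Delta\le N<(2R+4)\Delta$ such that $k+l$ divides $n-N$. Notice that $N<\Gamma_R\le n$. Let $h\in\cH(g)$ consist of the $N$-node graph of Lemma \ref{lem:fill} together with any $(k,l)$-biregular bipartite graph on $n-N$ nodes, such as copies of $K_{k,l}$. Then $Mn-\theta(h)\le Nt_v$, and so
\begin{equation}\label{eq:max}
\theta(h)\ge\Big(1-\frac N{\Gamma_R}\Big)Mn+\frac N{\Gamma_R}\theta(g).
\end{equation}
If $\theta(g)=0$ and $\theta(h)\le0$, then $M\le0$. Thus $\theta\le0$, and $\theta(g)=0$ forces $\theta=0$. Lemma \ref{lem:dual} applies.
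\end{proof}

The condition allows heavy tails. For instance, it holds for large $n$ if $\Delta=o(n)$ and a fixed positive fraction of the nodes have degree $2$ and neighbors of degrees $2$ and $3$.

\paragraph{Blowing up cliques.} When the degrees are comparable to $n$, there may be no room for a separate component that repairs divisibility. We then build graphs in $\cH(g)$ by replacing each of $r$ nodes of $g$ with about $n/r$ nodes of the same degree.

Let $\rho=\rho_n\in(0,1]$ be a density scale, and put $\lambda=n\rho$. By (\ref{eq:id}), every member of the submodel can be written as $P(h)=\rho^{e(h)}e^{\theta(h)}$, with no normalizing constant. We call such a $\theta$ \emph{normalized}. Define
\[
\varphi_\rho(z)=z\log z+\rho^{-1}(1-\rho z)\log(1-\rho z),\qquad \varphi_0(z)=z\log z-z,
\]
with $\varphi_\rho(z)=\infty$ if $\rho z>1$. These functions are convex, and $\varphi_\rho\ge\varphi_0\ge-1$. The usual entropy bounds for binomial coefficients, and differentiation, give
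\begin{equation}\label{eq:binom}
-\log(N+1)\le\log\Big[\binom Ne\rho^e\Big]+\rho N\varphi_\rho\Big(\frac e{\rho N}\Big)\le0,
\qquad 1\le z\,\frac{d}{dz}\frac{\varphi_\rho(z)}z\le\frac1{1-\rho z}.
\end{equation}

Let $U$ be a symmetric array on the nodes of $g$. A tuple $Q=(v_1,\dots,v_r)$ of distinct nodes is \emph{$\eta$-balanced for $U$} if $\{d_{v_i},d_{v_j}\}\in A(g)$ for all $i\ne j$, some $d_{v_i}$ is even, and
\[
\Big|\frac1{r-1}\sum_{j\ne i}U_{v_iv_j}-\frac{d_{v_i}}\lambda\Big|\le\eta\quad\text{for all }i.
\]
We write $\langle F\rangle_Q$ for the average of $F(v_i,v_j)$ over $i\ne j$. In such averages, $\theta$ stands for the array $\theta[u,v]=\theta_{d_ud_v}$.

\begin{lemma}\label{lem:blow}
For each $c\in(0,1)$ there are $\eta_0\in(0,1/3)$ and $C$ with the following property. Fix $0<\eta\le\eta_0$, $r\ge1/\eta$ and $L\ge1$. Suppose that $\lambda/\log n\to\infty$, and let $n$ be large. Let the degrees of $g$ lie in $[c\lambda,\lambda/c]$, and let $Q$ be an $\eta$-balanced $r$-tuple on whose pairs $1/L\le U\le L$ and $\rho U\le1-c$.
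\begin{enumerate}
\item If $\theta(h)\le0$ for all $h\in\cH(g)$, then $\langle\theta U\rangle_Q\le0$.
\item If $\theta$ is normalized, then $\langle\theta U-\varphi_\rho(U)\rangle_Q\le C\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants in $O(\eta)$ below depend only on $c$. Write $k_i=d_{v_i}$ and $U_{ij}=U_{v_iv_j}$, and assume that $k_1$ is even. Put
\[
w_{ij}=\frac{tn\lambda U_{ij}}{r(r-1)},\qquad \sigma_i=\frac1{k_i}\sum_{j\ne i}w_{ij},
\]
with $t$ chosen so that $\sum_i\sigma_i=n$. Balance gives $t=1+O(\eta)$ and $\sigma_i=(1+O(\eta))n/r$. Hence $w_{ij}/(\sigma_i\sigma_j)=(1+O(\eta))\rho U_{ij}$.

We round at random, preserving means. For $i\ge2$, round $\sigma_i$ to a neighboring even integer $s_i$, and set $s_1=n-\sum_{i\ge2}s_i$. For $2\le i<j$ with $(i,j)\ne(2,3)$, round $w_{ij}$ to a neighboring integer $e_{ij}$. The equations $\sum_{j\neq i}e_{ij}=k_is_i$ now determine $e_{1i}$ for $i\ge4$, and then $e_{12},e_{13},e_{23}$. The last three are integers because $\sum_ik_is_i$ is even.

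The equations are linear, so $\E e_{ij}=w_{ij}$. Rounding changes $\sigma_i$ by $O(1)$ and $w_{ij}$ by $O(\lambda)$, which are relative errors $O(1/n)$. For small $\eta_0$ and large $n$ we therefore have
\[
0<e_{ij}/(s_is_j)=(1+O(\eta))\rho U_{ij}\le1-c/2 .
\]
Lemma \ref{lem:count} yields graphs $h\in\cH(g)$ with $\theta(h)=\sum_{i<j}\theta_{k_ik_j}e_{ij}$. Taking expectations proves the first claim.

If $\theta$ is normalized, the probabilities of these graphs sum to at most one. By Lemma \ref{lem:count} and both parts of (\ref{eq:binom}),
\[
\sum_{i<j}\theta_{k_ik_j}e_{ij}\le\sum_{i<j}e_{ij}\Big(\frac{\varphi_\rho(U_{ij})}{U_{ij}}+O(\eta)\Big)+O(rn\log n).
\]
Take expectations, divide by $tn\lambda/2$, and use $\langle U\rangle_Q\le1/c+\eta$.
\end{proof}

\paragraph{Existence of the maximum likelihood estimator.} From now on $G$ is a random graph with independent edges whose probabilities satisfy, for a fixed $\delta\in(0,1)$,
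\begin{equation}\label{eq:model}
\delta\rho\le p_{uv}\le\min\{\rho/\delta,\,1-\delta\},\qquad \lambda=n\rho\ge\delta .
\end{equation}
This includes the Erd\H{o}s--R\'enyi model with $\delta/n\le p\le1-\delta$, as well as block models and beta models with comparable edge probabilities. In the dense case, the balanced cliques form an approximate fractional decomposition of $G$, with a small error on every single edge.

\begin{lemma}\label{lem:cover}
Suppose that $\rho$ is bounded away from zero, and fix $\eta,\epsilon,L>0$. Let $f$ be a probability vector with $f_v\le L/n$, and $U$ a symmetric array with entries in $[0,L]$, both non-random. Assume that $|\sum_vU_{uv}f_v-\E d_u/\lambda|\le\eta/2$ whenever $f_u>0$. Give each $\eta$-balanced ordered $r$-clique of $G$ the weight $\prod_if_{v_i}/\prod_{i<j}p_{v_iv_j}$.

Then, for every large fixed $r$, whp the following holds for all edges $uv$ and all $i\ne j$: the total weight of these cliques with $(v_i,v_j)=(u,v)$ lies within a factor $1\pm\epsilon$ of $f_uf_v/p_{uv}$.
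\end{lemma}
\begin{proof}
By symmetry take $(v_1,v_2)=(u,v)$, with $f_uf_v>0$. For a set $S$ of such tuples of distinct nodes, let
\[
Z(S)=\sum_{Q\in S}\ \prod_{i\ge3}f_{v_i}\prod_{i<j,\ (i,j)\ne(1,2)}\frac{\mathbf{1}\{v_iv_j\in E(G)\}}{p_{v_iv_j}}.
\]
If $S$ is non-random, $\E Z(S)$ is the probability of $S$ when $v_3,\dots,v_r$ are drawn independently from $f$. A pair meeting $\{u,v\}$ affects $Z(S)$ by $O(1/n)$, and any other pair by $O(1/n^2)$. By the bounded differences inequality, a deviation of any fixed size has probability $e^{-\Omega(n)}$. Taking all tuples gives the upper bound.

For the lower bound, let $S$ consist of the tuples for which each average $\frac1{r-1}\sum_{j\ne i}U_{v_iv_j}$ is within $\eta/4$ of $\sum_wU_{v_iw}f_w$. By Hoeffding's inequality, $\E Z(S)\ge1-\epsilon/3$ for large $r$ and $n$. Moreover, whp all degrees are within $\eta\lambda/4$ of their means.

It remains to remove the tuples with only odd degrees. Fix a node $z\notin\{u,v\}$; the tuples containing it contribute $O(1/n)$. Given $G-z$, the parities of the other degrees are independent, and each is odd with probability at most some constant $\kappa<1$. The all-odd tuples avoiding $z$ thus have conditional mean weight at most $2\kappa^{r-2}$, outside an event of probability $e^{-\Omega(n)}$. Each parity affects their weight by $O(1/n)$. So for large $r$ this weight is below $\epsilon/3$ with probability $1-e^{-\Omega(n)}$. A union bound over $u,v$ completes the proof.
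\end{proof}

\begin{theorem}\label{thm:exist}
Under (\ref{eq:model}), whp the graph $G$, with any isolated nodes deleted, is fully estimable. That is, it has exactly $|A(G)|-1$ estimable parameters.
\end{theorem}
\begin{proof}
By passing to subsequences, it suffices to treat three cases. In the first two, whp $\Delta=o(n)$. By Theorem \ref{thm:det} we then only need $\Gamma_R=\Omega(n)$ for a fixed $R$.

1) \emph{$\lambda$ is bounded.} The number of components that are paths on four nodes has mean $\Theta(n)$. Its variance is $O(n)$, since disjoint paths are independent up to a factor $1+O(\rho)$ and distinct overlapping ones exclude each other. An inner node of such a path has degree sums $3$ and $4$, so it contributes $1/2$ to $\Gamma_2$.

2) \emph{$\lambda\to\infty$ and $\rho\to0$.} A sum $Y$ of independent Bernoulli variables is unimodal. Given a residue class modulo $q\ge2$, send each of its points other than the mode to the neighboring integer towards the mode. The image lies outside the class and is at least as likely, and only the mode can be hit twice. The largest atom of $Y$ tends to zero as its variance grows. Hence, for large variance,
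\begin{equation}\label{eq:mod}
\mathbb{P}(Y\equiv a \bmod q)\le0.6\quad\text{for all $a$ and all $q\ge2$}.
\end{equation}

Fix a node $v$. Whp $d_v\in[\delta\lambda/2,2\lambda/\delta]$, and all but $d_v/12$ of the neighbors of $v$ also have their degrees in this interval. Given the neighborhood of $v$ and the edges inside it, the degrees of the neighbors are independent and satisfy (\ref{eq:mod}). By Hoeffding's inequality and a union bound, whp every $q$ with $2\le q\le4\lambda/\delta$ fails to divide $d_u+d_v$ for at least $d_v/3$ neighbors $u$. A larger $q$ divides no sum of two degrees from the interval. Thus, with $R=4/\delta^2$, we have $\gamma_R(v)\ge d_v/4>0$ whp, uniformly in $v$. By Markov's inequality, whp $\Gamma_R\ge n/5$.

3) \emph{$\rho$ is bounded away from zero.} Take $c=\delta/2$, $\eta=\eta_0(c)$, $\beta=\delta\eta/2$ and $\epsilon=\beta/4$. Apply Lemma \ref{lem:cover} with uniform $f$, with $U=p/\rho$, and with $\eta/2$ in place of $\eta$. For any $\theta$, the resulting cliques are $\eta$-balanced for $U'=(1+\beta\,\mathrm{sign}\,\theta)U$, and $\rho U'\le1-c$.

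Apply Lemma \ref{lem:blow} to $U'$ and sum over the cliques with their weights. Up to a common factor, each edge contributes $\theta[u,v]+\beta|\theta[u,v]|$ times a number in $[1-\epsilon,1+\epsilon]$. Therefore whp, simultaneously for all $\theta$,
\begin{equation}\label{eq:l1}
\theta(G)+\frac\beta2\sum_{uv\in E(G)}|\theta[u,v]|\le
\begin{cases}0&\text{if $\theta(h)\le0$ for all $h\in\cH(G)$,}\\ O(n^2)&\text{if $\theta$ is normalized.}\end{cases}
\end{equation}
The first line and Lemma \ref{lem:dual} give the result.
\end{proof}

\section{The fitted model}

\paragraph{The variational problem.} We now suppose that the edge probabilities depend on the nodes only through their expected degrees. Let $\nu$ be a probability measure with compact support $X\subset(0,\infty)$, and put $x_-=\min X$ and $x_+=\max X$. Let $W$ be a positive, continuous, symmetric function on $X^2$ with $\int W(x,y)\,\nu(dy)=x$. The nodes have non-random types $x_u\in X$ whose empirical distribution tends to $\nu$, and $p_{uv}=\rho W(x_u,x_v)$. Throughout this section we assume one of two regimes.
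\begin{description}
\item[(sparse)] $\rho\to0$ and $\lambda/\log n\to\infty$. We put $\rho_*=0$.
\item[(dense)] $\rho$ is fixed and $\rho\max\{\max W,\ 2x_+,\ x_+^2/x_-\}<1$. We put $\rho_*=\rho$.
\end{description}
We write $\varphi=\varphi_{\rho_*}$. The scaled bi-degree distribution of a graph $h$ is
\[
m_h=\frac1{n\lambda}\sum_{(u,v):\,uv\in E(h)}\delta_{(d_u/\lambda,\,d_v/\lambda)}.
\]
By Chernoff's bound, $\max_u|d_u/\lambda-x_u|\to0$ and $m_G\to m_W:=W\,\nu\otimes\nu$ weakly, both in probability. By Theorem \ref{thm:exist}, whp $G$ is fully estimable. We write $H$ for a draw from the fitted model $\hat P$, and
\[
\ell(G)=\frac2{n\lambda}\big(\log\hat P(G)-e(G)\log\rho\big)
\]
for the scaled maximum of the log-likelihood.

Let $\cM$ be the set of symmetric measures $m$ on $X^2$ for which $\mu(dx)=m(dx\times X)/x$ is a probability measure. Thus $\mu$ is the degree distribution that belongs to $m$. If $m=U\,\mu\otimes\mu$, we call $U$ the \emph{kernel} of $m$ and set
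\[
I(m)=\iint\varphi(U)\,d\mu\,d\mu .
\]
If $m$ has no kernel, we set $I(m)=\infty$. Let $\cP$ be the set of probability measures $\Pi$ on $\cM$ with mean $m_W$, and put $I_*=\inf_{\Pi\in\cP}\int I\,d\Pi$.

\paragraph{Asymptotics.} The lower bound on $\ell$ is a counting argument.

\begin{lemma}\label{lem:lower}
Let $g_n$ be fully estimable graphs with degrees in $[\lambda x_-/2,2\lambda x_+]$ and with $m_{g_n}\to m_W$. Suppose that the laws of $m_H$ under the fitted models tend to $\Pi$. Then $\Pi\in\cP$ and $\liminf\ell(g_n)\ge\int I\,d\Pi$.
\end{lemma}
\begin{proof}
The likelihood equations give $\E m_H=m_{g_n}$, so $\Pi\in\cP$. They also give
\[
\tfrac12n\lambda\,\ell(g_n)=\E[\log\hat P(H)-e(H)\log\rho].
\]
Let $\mathcal{C}$ be a partition of $[x_-/2,2x_+]$ into finitely many intervals $C_a$ with $\nu$-null endpoints. With $\mu_a=\mu(C_a)$, put
\[
I_{\mathcal{C}}(m)=\sum_{a,b:\,\mu_a\mu_b>0}\mu_a\mu_b\,\varphi\Big(\frac{m(C_a\times C_b)}{\mu_a\mu_b}\Big).
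\]
The profile of a graph records the cell of each $d_u/\lambda$ and the numbers of edges within and between cells. There are $e^{O(n)}$ profiles. By (\ref{eq:binom}), the number $N(h)$ of graphs with the profile of $h$ satisfies $\log(N(h)\rho^{e(h)})\le-\frac12n\lambda I_{\mathcal{C}}(m_h)$. Within a cell of $s$ nodes we have replaced $\binom s2$ by $s^2/2$, which only increases the entropy bound. The entropy of $\hat P$ is at most $O(n)+\E\log N(H)$, so $\ell(g_n)\ge\E I_{\mathcal{C}}(m_H)-o(1)$.

For $\Pi$-almost every $m$ the cell boundaries are null, and $I_{\mathcal{C}}\ge-1$ is lower semicontinuous at such $m$. Hence $\liminf\ell(g_n)\ge\int I_{\mathcal{C}}\,d\Pi$.

Along nested partitions with mesh tending to zero, $I_{\mathcal{C}}(m)$ increases and stays below $I(m)$, by Jensen's inequality. If its limit is finite, the step kernels form a uniformly integrable martingale, since $\varphi$ is superlinear. Then $m$ has a kernel, and Fatou's lemma shows that the limit is $I(m)$. Monotone convergence finishes the proof.
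\end{proof}

For the upper bound we must control a parameter vector that may vary arbitrarily from one bi-degree to the next. The following lemma replaces it by a step function. For $c>0$, let $\cM_c$ consist of the $m\in\cM$ that have a kernel with $\rho_*U\le1-c$.

\begin{lemma}\label{lem:step}
For every small $c>0$ there is a $C'$ such that, for every small $\eta>0$, whp the following holds. For each normalized $\theta$ with $\theta(G)\ge-n\lambda$, there is a symmetric step function $\bar\theta$ on $X^2$ with
\[
\frac{2\theta(G)}{n\lambda}\le\int\bar\theta\,dm_W+\eta,\qquad
\int\bar\theta\,dm\le I(m)+C'\eta\quad\text{for all }m\in\cM_c .
\]
\end{lemma}
\begin{proof}
1) \emph{Spreading $\theta$ over all pairs.} We construct a symmetric array $\theta'$ with zero diagonal such that
\begin{equation}\label{eq:spread}
\sum_{u,v}|\theta'_{uv}|\le C_0n^2,\qquad
\frac{2\theta(G)}{n\lambda}\le\frac1{n^2}\sum_{u,v}W(x_u,x_v)\theta'_{uv}+o(1),
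\end{equation}
where $C_0$ does not depend on $\theta$, $c$ or $\eta$. In the dense regime, take $\theta'_{uv}=\theta[u,v]/p_{uv}$ on edges and $0$ elsewhere. Then (\ref{eq:spread}) follows from (\ref{eq:l1}).

In the sparse regime we first bound $\theta$ from above. We have $\Gamma_R\ge n/5$ by the proof of Theorem \ref{thm:exist}, so $N/\Gamma_R=O(\rho)$ in (\ref{eq:max}). The biregular part of the graph $h$ in (\ref{eq:max}) has $O(n\lambda)$ edges and density $O(\rho)$. The rest has $O(\lambda^2)$ edges. Counting the choices of the biregular part by Lemma \ref{lem:count}, and using that $\theta$ is normalized, we get
\[
\theta(h)\le O\big(n\lambda+n\log n+\lambda^2\log(1/\rho)\big)=O(n\lambda).
\]
Hence $M\le O(\lambda)$, and every $\theta_{kl}$ is at most a constant. Since $\theta(G)\ge-n\lambda$, it follows that $\sum_{uv\in E(G)}|\theta[u,v]|=O(n\lambda)$.

Let $P_{kl}$ be the sum of $p_{uv}$ over the pairs whose observed degrees are $\{k,l\}$. Then $\sum_{k\le l}|n_{kl}(G)-P_{kl}|=o(n\lambda)$ in probability. Indeed, fix an assignment of degrees of size $O(\lambda)$ to the nodes, and of signs to the bi-degrees. By Bernstein's inequality, the corresponding signed sum exceeds $\epsilon n\lambda$ with probability $e^{-\Omega(\epsilon^2n\lambda)}$. There are only $e^{O(n\log\lambda+\lambda^2)}=e^{o(n\lambda)}$ assignments.

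Call a pair of distinct nodes \emph{good} if its degrees satisfy $|n_{kl}-P_{kl}|\le\epsilon_nP_{kl}$, where $\epsilon_n\to0$ slowly. All but $o(n^2)$ pairs and $o(n\lambda)$ edges are good, and good pairs have their bi-degree in $A(G)$. Put $\theta'_{uv}=\theta[u,v]$ on good pairs and $0$ elsewhere. The two bounds on $\theta$ give (\ref{eq:spread}), and we may also assume that $\theta'\le C_0$.

2) \emph{Averaging.} Partition $X$ into finitely many sets $C_a$ of diameter at most $\eta/4$, each with positive $\nu$-measure and $\nu$-null boundary. Let $V_a=\{u:x_u\in C_a\}$. On $C_a\times C_b$, let $\bar\theta$ be the average $\bar\theta_{ab}$ of $\theta'$ over $V_a\times V_b$. For a fine enough partition, (\ref{eq:spread}) and the uniform continuity of $W$ give the first claim. Also, $|\bar\theta|$ is bounded by a constant that depends on the partition.

3) \emph{Testing.} The arrays $(m(C_a\times C_b))_{a,b}$ form a bounded set. Cover it by small boxes, and choose in each box an $m\in\cM_c$ that nearly minimizes $I$. As $\bar\theta$ is bounded, it suffices to prove the second claim for these finitely many $m$.

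Fix one, and put $\mu_a=\mu(C_a)$ and $U_{ab}=m(C_a\times C_b)/(\mu_a\mu_b)$. By Jensen's inequality, $\sum\mu_a\mu_b\varphi(U_{ab})\le I(m)$. Replace the zero or undefined entries of $U$ by a small positive constant; this changes the sums below by an arbitrarily small amount. For $u\in V_a$ and $v\in V_b$, set $f_u=\mu_a/|V_a|$ and $U_{uv}=U_{ab}$. Before the replacement, $\sum_bU_{ab}\mu_b$ is the $\mu$-mean of $x$ on $C_a$. Hence, for large $n$, $|\sum_vU_{uv}f_v-\E d_u/\lambda|\le\eta/2$ whenever $f_u>0$. It remains to show that
\begin{equation}\label{eq:test}
\sum_{a,b}\mu_a\mu_b\big(\bar\theta_{ab}U_{ab}-\varphi(U_{ab})\big)
=\sum_{u,v}f_uf_v\big(\theta'_{uv}U_{uv}-\varphi(U_{uv})\big)\le(C+1)\eta .
\end{equation}

In the dense regime, sum part 2 of Lemma \ref{lem:blow} over the weighted cliques of Lemma \ref{lem:cover}. This gives
\[
\sum_{(u,v):\,uv\in E(G)}(1+\epsilon_{uv})\frac{f_uf_v}{p_{uv}}\big(\theta[u,v]U_{uv}-\varphi(U_{uv})-C\eta\big)\le0,\qquad|\epsilon_{uv}|\le\epsilon .
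\]
By (\ref{eq:spread}), dropping the $\epsilon_{uv}$ costs $O(\epsilon)$, with a constant independent of $r$. The terms without $\theta$ then obey the law of large numbers. For small $\epsilon$ we obtain (\ref{eq:test}).

In the sparse regime, whp at least a third of each $V_a$ has even degree. To see this, split $V_a$ into two halves. Given the edges inside one half, its degrees are independent and satisfy (\ref{eq:mod}). Now draw $Q=(v_1,\dots,v_r)$ independently from $f$. By this fact and Hoeffding's inequality, for large $r$ and $n$, with probability at least $1-\epsilon$ all pairs in $Q$ are good and $Q$ is $\eta$-balanced. In that case $\langle\theta'U-\varphi_\rho(U)\rangle_Q\le C\eta$ by Lemma \ref{lem:blow}. Otherwise this average is at most $C_0\max U+1$. Taking expectations and using $\varphi_\rho\to\varphi_0$ gives (\ref{eq:test}) for small $\epsilon$.
\end{proof}

The restriction to $\cM_c$ costs nothing in the limit.

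\begin{lemma}\label{lem:slack}
Let $\Pi\in\cP$ have $\int I\,d\Pi<\infty$, and let $\epsilon>0$. For some $c>0$ there is a measure $\Pi'$ on $\cM_c$, with total mass in $[1-\epsilon,1]$, such that $\int m\,d\Pi'\le(1+\epsilon)m_W$ and $\int I\,d\Pi'\le\int I\,d\Pi+2\epsilon$.
\end{lemma}
\begin{proof}
In the sparse regime take $\Pi'=\Pi$. In the dense regime, write $\bar\mu$ for the mean of $\mu$. Choose $x_0<x_+$ with $\Pi(x_0<\bar\mu<x_+)\le\epsilon$, and discard these $m$. Since $I\ge-1$, this raises the integral of $I$ by at most $\epsilon$. If $\bar\mu=x_+$, the kernel is the constant $x_+$, and we keep $m$.

For the remaining $m$, let $\nu'$ be $\nu$ conditioned on $[x_0,x_+]$, and let $y_0\ge\bar\mu$ be its mean. For small $s>0$, replace $m$ by
\[
m^s=\Big(1-s-\frac{sy_0}{\bar\mu}\Big)m+\frac{s}{\bar\mu}\,xy\,(\mu\otimes\nu'+\nu'\otimes\mu).
\]
Its degree distribution is $(1-s)\mu+s\nu'$. Its kernel is a weighted average of $\kappa U$, $xy/((1-s)\bar\mu)$ and $0$, where
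\[
1-O(s)\le\kappa=\frac{1-s-sy_0/\bar\mu}{(1-s)^2}\le1-s^2 .
\]
As $\rho x_+^2<x_-$, all the $m^s$ lie in one $\cM_c$. Since $\varphi$ is convex and uniformly continuous on $[0,1/\rho]$, we have $I(m^s)\le I(m)+\epsilon$ for small $s$, uniformly in $m$. Finally, $\int\mu\,d\Pi=\nu$, and $\nu'$ is at most a constant times $\nu$. So the added terms integrate to at most $O(s)\,\nu\otimes\nu\le\epsilon m_W$.
\end{proof}

\begin{theorem}\label{thm:var}
In the sparse and the dense regime, $\ell(G)\to I_*$ in probability, and the infimum $I_*$ is attained. The Prokhorov distance from the law of $m_H$ under $\hat P$ to the set of minimizers in $\cP$ tends to zero in probability.
\end{theorem}
\begin{proof}
Let $\theta$ be the normalized parameter of $\hat P$, so that $\ell(G)=2\theta(G)/(n\lambda)$. We first show that $\ell(G)\le I_*+o(1)$ in probability. Since $I_*\ge-1$, we may assume that $\theta(G)\ge-n\lambda$.

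Fix $\Pi\in\cP$ with a finite integral, and $\epsilon>0$. Take $\Pi'$ and $c$ from Lemma \ref{lem:slack}, with $c$ small enough that $2\rho_*x_+\le1-c$. Take $\bar\theta$ from Lemma \ref{lem:step}, with $C'\eta\le1$. For $x,y\in X$, the measure $\frac{xy}{x+y}(\delta_{(x,y)}+\delta_{(y,x)})$ lies in $\cM_c$. It has mass at least $x_-$ and kernel at most $2x_+$. Hence $\bar\theta\le C_1$, for a constant $C_1>0$ that does not depend on $\epsilon$, $c$ or $\eta$.

The measure $(1+\epsilon)m_W-\int m\,d\Pi'$ is non-negative. It integrates $1/x$ to at most $2\epsilon$, so its mass is at most $2\epsilon x_+$. Therefore
\[
(1+\epsilon)\int\bar\theta\,dm_W\le\int I\,d\Pi+2\epsilon+C'\eta+2\epsilon x_+C_1 .
\]
Letting $\eta\to0$ and then $\epsilon\to0$ proves the upper bound.

Every subsequence now has a further subsequence along which, almost surely, $G$ satisfies the conditions on $g_n$ in Lemma \ref{lem:lower} and $\limsup\ell(G)\le I_*$. The laws of $m_H$ lie in a compact set. Along any subsequence on which they tend to some $\Pi$, that lemma gives $I_*\le\int I\,d\Pi\le\liminf\ell(G)\le I_*$. All the claims follow.
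\end{proof}

\paragraph{Degeneracy.} Let $\mathrm{dist}$ be the bounded Lipschitz distance. We call the fit \emph{faithful} if $\hat P(\mathrm{dist}(m_H,m_G)\le\epsilon)\to1$ in probability for every $\epsilon>0$. We call it \emph{degenerate} if $\hat P(\mathrm{dist}(m_H,m_G)\le\epsilon_n)\to0$ in probability for every sequence $\epsilon_n\to0$. A degenerate fit matches every observed count in expectation, but does so by averaging networks that differ from the data.

Let $K=W\varphi'(W)-\varphi(W)$. This equals $W$ in the sparse regime and $-\rho^{-1}\log(1-\rho W)$ in the dense regime. Define
\[
D(m)=\iint\big[\varphi(U)-\varphi(W)-\varphi'(W)(U-W)\big]\,d\mu\,d\mu-\iint K\,d(\mu-\nu)\,d(\mu-\nu),
\]
with $D(m)=\infty$ if $m$ has no kernel. The first term is a Kullback--Leibler divergence between the edge probabilities. The second depends only on the change in the degree distribution.

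\begin{theorem}\label{thm:deg}
In the sparse and the dense regime,
\begin{enumerate}
\item the fit is faithful if $D(m)>0$ for all $m\in\cM\setminus\{m_W\}$;
\item the fit is degenerate if $D(m)<0$ for some $m\in\cM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Expanding the definition gives
\[
I(m)-D(m)=\int\varphi'(W)\,dm-2\iint K\,d\mu\,d\nu+\iint K\,d\nu\,d\nu ,
\]
which is affine and weakly continuous in $m$. Hence $\int I\,d\Pi=I(m_W)+\int D\,d\Pi$ on $\cP$. In the first case the only minimizer is the point mass at $m_W$, and Theorem \ref{thm:var} applies.

Now let $D(m)<0$. For fixed $\mu$, $D$ is convex. By mixing a little of $(xy/\bar\mu)\,\mu\otimes\mu$ into $m$, we may assume that $m\in\cM_c$ for some $c>0$. Take a partition as in step 2 of Lemma \ref{lem:step}, with mesh $\tau$, and let $\nu_a$ be $\nu$ conditioned on $C_a$. Rescale $\sum_{a,b}m(C_a\times C_b)\,\nu_a\otimes\nu_b$ by a factor $1+O(\tau)$ to obtain $\tilde m\in\cM$. Its kernel is $1+O(\tau)$ times the cell averages of $U$. By (\ref{eq:binom}) and Jensen's inequality, $I(\tilde m)\le I(m)+O(\tau)$. As $\tilde m\to m$ weakly, $D(\tilde m)<0$ for small $\tau$.

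The measure $\tilde m$ has a bounded density with respect to $m_W$. So, for small $t>0$, $m_t=(m_W-t\tilde m)/(1-t)$ lies in $\cM$ and has density $1+O(t)$, which gives $D(m_t)=O(t^2)$. The law with mass $t$ at $\tilde m$ and $1-t$ at $m_t$ belongs to $\cP$, and gives $D$ a negative mean. A minimizer therefore has no atom at $m_W$, since replacing the atom by this law would improve it. Theorem \ref{thm:var} and the portmanteau theorem, applied along convergent subsequences, give degeneracy.
\end{proof}

In particular, the fit is faithful if $\iint K\,d\zeta\,d\zeta<0$ for every non-zero signed measure $\zeta$ of total mass zero. For the other direction, recall that the \emph{assortativity} of \cite{new02} is the correlation between the degrees at the two ends of an edge. Its limit here is the correlation of $x$ and $y$ under the normalized $m_W$. We write $\bar x$ for the mean of $\nu$.

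\begin{coro}\label{cor:assort}
Suppose that $\nu$ is not a point mass and that the limiting assortativity is non-negative. Then the fit is degenerate in the sparse regime, and in the dense regime for all sufficiently small $\rho$.
\end{coro}
\begin{proof}
Let $\rho_*=0$. The operator $Tf(x)=x^{-1}\int W(x,y)f(y)\,\nu(dy)$ is self-adjoint on $L^2(x\,\nu(dx))$, and $T1=1$. Let $f_0=x-\int y^2\,\nu(dy)/\bar x$. Then $f_0$ is orthogonal to $1$, and $\langle f_0,Tf_0\rangle\ge0$ by assumption. Choose the constant $\kappa$ so that $f=f_0+\kappa$ satisfies $\int(f+Tf)\,d\nu=0$. Then $\langle f,Tf\rangle\ge0$. Also $Tf\ne0$, since otherwise $\kappa=0$ and $\int f_0\,d\nu=0$, which would make $\nu$ a point mass.

For small $t$, the measure $m_t=(1+tf(x)+tf(y))\,m_W$ lies in $\cM$. Its degree distribution is $(1+tf+tTf)\nu$, and its kernel is $W(1-tTf(x)-tTf(y)+O(t^2))$. Hence
\[
D(m_t)=t^2\big\langle f,\big(T^2+T^3-T(1+T)^2\big)f\big\rangle+O(t^3)
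=-t^2\big(\langle f,Tf\rangle+\|Tf\|^2\big)+O(t^3),
\]
which is negative for small $t\neq0$. For such a fixed $t$, $D(m_t)$ is continuous in $\rho_*$ at zero.
\end{proof}

The corollary covers the Chung--Lu kernel $W(x,y)=xy/\bar x$ of \cite{chu02}, whose assortativity is zero. With two expected degrees, the criterion can be solved.

\begin{coro}\label{cor:two}
In the sparse regime, the fit is degenerate if $W(x,x)>xe^{1-\bar x/x}$ for some $x\in X$. If $X$ has two points and $W(x,x)<xe^{1-\bar x/x}$ at both, the fit is faithful.
\end{coro}
\begin{proof}
In the sparse regime $D(m)=\int\log(U/W)\,dm+m(X^2)-\bar x$. At $\mu=\delta_x$ this equals $x\log(x/W(x,x))+x-\bar x$, which proves the first claim.

For the second, let $X=\{\xi_1,\xi_2\}$ with $\xi_1<\xi_2$, and regard $W$ as a matrix. The matrix $W-\xi\xi^\top/\bar x$ annihilates $\nu$, so it has rank at most one. Its diagonal is negative, because $e^{1-t}\le1/t$. Hence $\det W<0$.

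Let $\Phi(s)$ be the minimum of $D$ subject to $\mu=(s,1-s)$. It is continuous on $[0,1]$, and positive at both ends by assumption. For $0<s<1$ the minimizer is unique, smooth in $s$, and of the form $m_{ij}=\sigma_i\sigma_jW_{ij}$ with $\sigma_i>0$. Put $z_i=\mu_i/\sigma_i$, so that $(W\sigma)_i=\xi_iz_i$. Differentiation gives $\Phi'(s)=2\xi_2\log z_2-2\xi_1\log z_1$. The equation $z_1\sigma_1+z_2\sigma_2=1$ becomes
\[
\xi_1W_{22}z_1^2-(\xi_1+\xi_2)W_{12}z_1z_2+\xi_2W_{11}z_2^2-\det W=0 .
\]
On a level set of $\Phi'$, $z_2$ is a constant times $z_1^{\xi_1/\xi_2}$, and $z_1$ determines $s$. The coefficients then have signs $+,-,+,+$ in decreasing order of the exponents. By Descartes' rule of signs, which is valid for real exponents, $\Phi'$ takes each value at most twice.

At $s_0=\nu(\{\xi_1\})$ we have $\Phi=\Phi'=0$, and the minimizer is $m_W$. Suppose that $\Phi(s_1)\le0$ for some $s_1>s_0$; the case $s_1<s_0$ is symmetric. Then $\Phi'$ is negative somewhere in $(0,s_0)$, zero at $s_0$, negative somewhere in $(s_0,s_1)$, and positive somewhere in $(s_1,1)$. It would take a small negative value three times. Thus $D>0$ away from $m_W$.
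\end{proof}

\begin{example}
In the sparse regime, let half of the nodes have type $1$ and half have type $2$. Then $W_{12}=w$, $W_{11}=2-w$ and $W_{22}=4-w$ for some $w\in(0,2)$, and the limiting assortativity is $1-3w/4$. By Corollary \ref{cor:two}, the fit is faithful if the assortativity is below $\frac32e^{1/4}-2\approx-0.074$, and degenerate if it is above this value.
\end{example}

\paragraph{Discussion.} For the random networks considered here, removing the unobserved bi-degrees is all that is needed for the MLE to exist. Existence is nevertheless no evidence of a good fit, and the growing number of parameters does not prevent degeneracy.

Our notion of a faithful fit concerns the scaled bi-degree distribution; we make no claim about the accuracy of individual natural parameters. Theorem \ref{thm:deg} leaves undecided the boundary case in which $D\ge0$ has a second zero. Section 3 also does not treat degrees of order $\log n$ or less, or densities above the stated bound, although Theorem \ref{thm:exist} gives the existence of the MLE there.

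\end{document}
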